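# A Ruler Stepsize for Finite-Horizon Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-horizon approximate dynamic programming, every time period has its own value estimate and may have its own stepsize. We ask how the stepsize should depend on the number $h$ of remaining periods if all $H$ estimates are to be accurate at once. We use the single-state model of Ryzhov, Frazier and Powell, and compare mean squared errors with those of Monte Carlo averaging. Their one-step optimal rule turns out to be asymptotically harmonic, with constants given by Nesterov's acceleration sequence, and it loses a factor of about $H/4$. Every harmonic rule whose constants increase with $h$ loses a factor of order at least $\sqrt H$. The best possible factor has order $\log^2 H$. It is attained by a rule with no tunable parameters, whose constant is essentially the largest odd divisor of $h$. The matching lower bound holds for all deterministic stepsizes.

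## 1 Introduction

Approximate dynamic programming (ADP) is often applied to problems with a fixed planning horizon, such as storage and fleet management. A decision in any period is made using the value estimate for the next period. The algorithm therefore has to produce good estimates for all periods, usually without knowing in advance when it will be stopped.

The estimates are linked by bootstrapping. The value with $h$ periods to go is updated by smoothing in an observed reward plus the current estimate for $h-1$ periods to go. A small stepsize removes noise, but it also delays the information passed to every earlier period, and these delays accumulate over the horizon.

Building on [1], Ryzhov, Frazier and Powell [2] isolate this tradeoff in a model with one state and one action. Their rule, called OSAVI, minimizes the prediction error of each update. In the finite-horizon case, they observe numerically that it settles near a harmonic curve $a/(a+n)$, with $a$ growing as one moves away from the end of the horizon. This leaves open what the constants are, and whether an increasing profile is a good one.

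Most other theory uses the same schedule in all periods, a well-known example being $(H+1)/(H+n)$ in [3]. For discounted problems with bounded rewards, temporal difference learning is minimax optimal up to logarithmic factors [4], and a time-uniform asynchronous version appears in [5]. These worst-case results do not compare the error with what is attainable on a given problem. Guarantees of that kind are obtained by changing the algorithm, through iterate averaging [6] or variance reduction [7]. Lower bounds over all schedules are known for stochastic gradient descent with an unknown stopping time [8], but they concern the iteration count rather than the horizon. We know of no published result on the best dependence of the stepsize on the period.

We determine this dependence up to a constant factor in the error. Our contributions are the following: 1) We find the exact asymptotics of finite-horizon OSAVI, and show that it loses a factor of about $H/4$ to Monte Carlo. 2) We show that no increasing harmonic profile loses less than order $\sqrt H$. 3) We give an explicit, non-monotone rule that loses only $O(\log^2H)$, with a finite-sample bound that holds for policy evaluation in any finite-horizon problem. 4) We prove that every deterministic rule, however it varies with the period and the iteration, loses $\Omega(\log^2H)$.

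Several ideas have precedents. Cascades of noisy filters also arise in vehicle platoons, where uniform look-ahead gains give square-root growth of the variance [9] and heterogeneous controllers can prevent the amplification of disturbances [10]. Multi-step fixed-horizon methods [11] bootstrap only at equally spaced horizons, and give up the estimates in between. The silver stepsizes of [12] follow a 2-adic pattern, although in the iteration counter and for deterministic optimization. Our two logarithms arise much as they do in binary-tree counters for differential privacy [13]. The sources of the lower-bound argument are discussed in Section 3.2.

Section 2 gives the model and analyzes increasing stepsizes. Section 3 derives the new rule, proves that its order is optimal, and extends it to multi-state and discounted problems. Section 4 concludes. The remaining proofs are in the Appendix.

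## 2 Setup and motivation

Section 2.1 defines the model and the performance measure. Section 2.2 shows that OSAVI, and any rule of a similar shape, loses a power of the horizon.

### 2.1 Mathematical model

We use the finite-horizon model of [2, Sec. 3.4], indexed by the number $h=1,\dots,H$ of periods to go. In iteration $n\ge1$,

$$
\hat v^n_h=\hat c^n_h+\gamma\bar v^{n-1}_{h-1},\qquad 
\bar v^n_h=(1-\alpha^n_h)\bar v^{n-1}_h+\alpha^n_h\hat v^n_h, \tag{1}
$$

with $\bar v^0_h=\bar v^n_0=0$ and $0<\gamma\le1$. The rewards $\hat c^n_h$ are i.i.d. with mean $c\ne0$ and variance $\sigma^2>0$. A *rule* is any deterministic array $\alpha^n_h\in[0,1]$. It may depend on $H$, $\gamma$, $c$ and $\sigma$.

The true value is $v^*_h=c\sum_{i=0}^{h-1}\gamma^i$, and we write $\mathcal E^n_h=\mathbb E(\bar v^n_h-v^*_h)^2$. A Monte Carlo average of $n$ returns has mean squared error $\sigma^2G_h/n$, where $G_h=\sum_{i=0}^{h-1}\gamma^{2i}$. We define the *loss* of a rule as

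$$
\rho_H(\alpha)=\max_{1\le h\le H}\ \limsup_{n\to\infty}\ \frac{n\,\mathcal E^n_h}{\sigma^2G_h}.
$$

The maximum over $h$ matters. If only $h=H$ counted, we could match Monte Carlo by averaging in that period and using stepsize 1 in all others, but the other estimates would never converge.

Our main tool is a random walk that traces an estimate back to the rewards it contains. The walk starts at $(h,n)$. From $(j,m)$ with $j,m\ge1$, it moves to $(j-1,m-1)$ with probability $\alpha^m_j$, in which case we set $N_j=m$. Otherwise it moves to $(j,m-1)$. It stops when either coordinate is zero, and any $N_j$ not yet assigned is set to $0$. Thus $n\ge N_h\ge\dots\ge N_1$. Let $\mathbb P_{h,n}$ be its law, and put

$$
Q^n_{j,h}=\sum_{m\ge1}\mathbb P_{h,n}(N_j=m)^2 .
$$

**Proposition 1.** *For every rule,*

$$
\mathcal E^n_h=\sigma^2\sum_{j=1}^h\gamma^{2(h-j)}Q^n_{j,h}+c^2\Big(\sum_{j=1}^h\gamma^{h-j}\,\mathbb P_{h,n}(N_j=0)\Big)^2, \tag{2}
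$$

*where the two terms are the variance and the squared bias of $\bar v^n_h$.*

*Proof.* Conditioning on the first move shows that $\sum_{j\le h}\sum_{m\ge1}\gamma^{h-j}\mathbb P_{h,n}(N_j=m)\hat c^m_j$ satisfies (1) and its boundary conditions. It therefore equals $\bar v^n_h$, and (2) follows from the independence of the rewards. ∎

By the Cauchy–Schwarz inequality, any finite set $W$ of positive integers satisfies

$$
\mathbb P_{h,n}(N_j\in W)^2\le |W|\,Q^n_{j,h}. \tag{3}
$$

A good rule must therefore spread out the law of each $N_j$. Taking $h=1$ and $W=\{1,\dots,n\}$ in (2) and (3) also shows that $\rho_H\ge1$.

### 2.2 Motivation: the cost of increasing stepsizes

OSAVI starts from given values $\alpha^1_h\in(0,1]$. For $n\ge2$, it takes $\alpha^n_h$ to be the minimizer of $\mathbb E(\bar v^n_h-\mathbb E\hat v^n_h)^2$ over $[0,1]$. The formula for this minimizer in [2] involves the covariance matrix of all the estimates, but its limit is simple. The two theorems below are proved in the Appendix.

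**Theorem 1.** *Let $\theta_0=0$ and $\theta_h=\frac12\big(1+\sqrt{1+4\gamma^2\theta_{h-1}^2}\big)$. Under OSAVI, for every $h$,*

$$
\lim_{n\to\infty}n\alpha^n_h=\theta_h,\qquad \lim_{n\to\infty}n\,\mathcal E^n_h=\sigma^2\theta_h^2 .
$$

For $\gamma=1$, the sequence $1,\ 1.618,\ 2.194,\ 2.750,\dots$ is the one used in Nesterov's accelerated gradient method [14]. Its increments exceed $1/2$ and tend to $1/2$. Hence $\rho_H>H/4$ and $\rho_H\sim H/4$. Under OSAVI the standard deviation grows linearly in $h$, whereas under Monte Carlo the variance does.

Tuning the constants cannot remove the polynomial loss as long as they remain in increasing order.

**Theorem 2.** *Let $\gamma=1$. If $n\alpha^n_h\to a_h$ for each $h$, with $0<a_1\le\dots\le a_H<\infty$, then $\rho_H(\alpha)\ge\sqrt{H/(2\pi e)}$.*

In particular, this applies to every harmonic stepsize that is common to all periods.

## 3 A stepsize of optimal order for finite horizons

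Section 3.1 constructs the new rule, and Section 3.2 proves the matching lower bound. In both we take $\gamma=1$. Section 3.3 treats problems with many states, and Section 3.4 restores the discount factor.

### 3.1 Derivation

Consider harmonic rules of the form

$$
\alpha^n_h=\frac{a_h}{a_h+\max\{n-h,0\}},\qquad a_h\ge1 . \tag{4}
$$

The shift by $h$ accounts for the time that information needs to arrive from the end of the horizon. It also makes the law of the walk explicit. Define

$$
\Pi_{j,h}=\exp\Big(\sum_{k=j}^h\frac1{a_k-1/2}\Big).
$$

**Proposition 2.** *Under (4), for $j\le h\le n$, we have $\mathbb P_{h,n}(N_j=0)=0$ and*

$$
(n-h+1)\,Q^n_{j,h}\le\tfrac12\,\Pi_{j,h}\min_{j\le i\le h}a_i . \tag{5}
$$

*Proof.* Write $b_{r,s}(x)=\binom rs x^s(1-x)^{r-s}$. From position $(k,k+r)$ with $r\ge0$, the probability that $N_k=k+s$, for $0\le s\le r$, is

$$
\frac{a_k}{a_k+s}\prod_{l=s+1}^r\frac l{a_k+l}=\int_0^1 b_{r,s}(x)\,a_kx^{a_k-1}dx .
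$$

These probabilities sum to one, and the walk continues from $(k-1,k-1+s)$. Each period thus applies binomial thinning to $r$, with an independent success probability $B_k$ of density $a_kx^{a_k-1}$. Consequently, $N_j-j$ is binomial with $n-h$ trials and random success probability $B_j\cdots B_h$.

Let $f$ be the density of this product, and now let $r=n-h$. Since $\int b_{r,s}=1/(r+1)$ and $\sum_sb_{r,s}=1$, the Cauchy–Schwarz inequality gives

$$
Q^n_{j,h}=\sum_s\Big(\int b_{r,s}f\Big)^2\le\frac{\|f\|_2^2}{r+1}.
$$

Multiplying a random variable by $y>0$ multiplies the $L^2$ norm of its density by $y^{-1/2}$. The density of $B_i$ has squared norm $a_i^2/(2a_i-1)$, and $\mathbb EB_k^{-1/2}=a_k/(a_k-\frac12)$. Conditioning on all factors but $B_i$ and using Minkowski's inequality,

$$
\|f\|_2^2\le\frac{a_i^2}{2a_i-1}\prod_{k\ne i}\Big(\frac{a_k}{a_k-\frac12}\Big)^2
=\frac{a_i-\frac12}2\prod_{k=j}^h\Big(1+\frac{1/2}{a_k-\frac12}\Big)^2\le\frac{a_i}2\,\Pi_{j,h}.\qquad∎
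$$

By (5), one small constant anywhere in $[j,h]$ suffices to smooth the noise of period $j$. The price of the delays depends only on $\sum1/a_k$. We should therefore place a small constant in every long interval, while keeping small constants rare, like the long marks on a ruler.

Let $\operatorname{odd}(h)$ be the largest odd divisor of $h$. Its first values are $1,1,3,1,5,3,7,1,9,5,11,3$. The *ruler stepsize* is (4) with

$$
a_h=(3+\ln h)\operatorname{odd}(h). \tag{6}
$$

It does not depend on $H$, $c$, $\sigma$ or the number of iterations.

**Theorem 3.** *Let $\gamma=1$. Under the ruler stepsize, for all $n\ge h\ge1$, the estimate $\bar v^n_h$ is unbiased and*

$$
\mathcal E^n_h\le1.2\,(3+\ln h)^2\,\frac{h\sigma^2}{n-h+1}.
$$

*In particular, $\rho_H\le1.2\,(3+\ln H)^2$.*

*Proof.* Unbiasedness follows from Propositions 1 and 2.

Fix a real $x\ge1$, and let $q$ be the number of odd integers in $[1,x]$. The integers $k\in(x/2,x]$ have distinct odd parts. They satisfy $k\ge q$, so $a_k-\frac12\ge(2+\ln q)\operatorname{odd}(k)$. Also, $\frac1{2i-1}\le\frac12\ln\frac i{i-1}$ for $i\ge2$, so $\sum_{i\le q}\frac1{2i-1}\le1+\frac12\ln q$. It follows that

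$$
\sum_{x/2<k\le x}\frac1{a_k-1/2}\le\frac12. \tag{7}
$$

Applying (7) with $x=h,h/2,h/4,\dots$, and writing $\beta=1/(2\ln2)<1$, we obtain

$$
\Pi_{j,h}\le\sqrt e\quad\text{if }j>h/2,\qquad \Pi_{j,h}\le\sqrt e\,(h/j)^\beta\quad\text{for all }j\le h. \tag{8}
$$

Let $o_j=\min_{j\le i\le h}\operatorname{odd}(i)$. The $m=h-j+1$ integers in $[j,h]$ include a multiple of $2^{\lfloor\log_2m\rfloor}$, so $o_j\le h2^{-\lfloor\log_2m\rfloor}$. Hence

$$
\sum_{j>h/2}o_j\Pi_{j,h}\le\sqrt e\,h\,(1+\log_2h).
$$

If $j\le h/2$, then $[j,h]$ contains a power of two and $o_j=1$. Hence

$$
\sum_{j\le h/2}o_j\Pi_{j,h}\le\sqrt e\int_0^{h/2}(h/x)^\beta dx=\sqrt e\,\frac{2^{\beta-1}}{1-\beta}\,h\le3\sqrt e\,h .
$$

Combining these with (2) and (5),

$$
(n-h+1)\,\mathcal E^n_h/\sigma^2\le\frac{\sqrt e}2(3+\ln h)(4+\log_2h)\,h\le1.2\,(3+\ln h)^2h.\qquad∎
$$

### 3.2 Optimality analysis

A general rule need not resemble (4). It may freeze some periods, restart others, or send waves of large stepsizes across the horizon. None of this improves the order of the loss.

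**Theorem 4.** *There is a universal constant $\kappa>0$ such that, for $\gamma=1$, every rule satisfies $\rho_H(\alpha)\ge\kappa\ln^2H$.*

The idea is that $-\ln(1+N_j)$ increases along the walk, and cannot increase by much if the error is small. An increasing process of bounded range must have a point from which its future is predictable on many scales at once. By (3), the estimate at that point has a large variance. The following lemma, proved in the Appendix, makes this precise.

**Lemma 1.** *Let $L\ge10$ be an integer and $\epsilon=2^{-90}$. Let $X_0\le X_1\le\dots\le X_{2^L}$ be adapted to a filtration $(\mathcal F_i)$ on a finite probability space. Outside an event of probability at most $2^{-L}$, every outcome with $X_{2^L}-X_0\le4$ has the following property.*

*There are an index $i$ and a set $\mathcal M$ of at least $L/30$ powers of two, each at most $2^L-i$, such that for all $m\in\mathcal M$ and $1\le k\le m$, the conditional law of $X_{i+k}$ given $\mathcal F_i$ gives mass at least $\epsilon$ to some interval of length $192\,m/(L2^L)$.*

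Here the conditional law is computed for the fixed index $i$ and evaluated at the given outcome. The index need not be a stopping time.

The lemma is related to selective prediction [15, 16], where averages of a bounded sequence of length $2^L$ are predicted to accuracy $L^{-1/2}$ at a random time and scale. We need accuracy $L^{-1}$, which requires an exceptional time. We find one by descending toward intervals of small slope, in the spirit of Bourgain's theorem that a positive harmonic function has finite variation along some radius [17]. None of these results is used in the proof.

*Proof of Theorem 4.* Let $\ell=\lfloor\log_2H\rfloor$. Since $\rho_H\ge1$, we may assume that $\ell\ge20$. We may also assume that $\rho_H<H$. Fix $K$ with $\rho_H<K\le H$. There is an $n_0$ such that

$$
\mathcal E^{n'}_h\le Kh\sigma^2/n'\qquad\text{for all }h\le H,\ n'\ge n_0. \tag{9}
$$

Since $c\ne0$, (2) and (9) imply that

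$$
\max_{j\le h\le H}\mathbb P_{h,n'}(N_j=0)\to0\qquad\text{as }n'\to\infty. \tag{10}
$$

Start the walk at $(H,n)$ with $n$ large. By (2) and (9), $Q^n_{1,H}\le H^2/n$. By (3), the event $1\le N_1\le n/(4H^2)$ then has probability at most $1/2$. In view of (10), the event $A=\{N_1>n/(4H^2)\}$ has probability at least $1/3$.

For each of the $\lfloor\ell/2\rfloor$ integers $L$ with $\ell/2\le L<\ell$, apply Lemma 1 to

$$
X^L_i=-\ln\big(1+N_{2^{L+1}-i}\big),\qquad \mathcal F_i=\sigma\big(N_H,\dots,N_{2^{L+1}-i}\big),\qquad 0\le i\le2^L .
$$

The exceptional events have total probability at most $2^{-9}$. We can thus fix an outcome of positive probability in $A$ that avoids all of them. At this outcome, the increments telescope to give

$$
\sum_L\big(X^L_{2^L}-X^L_0\big)\le\ln\frac{1+n}{1+N_1}\le\ln(4H^2)\le4\lfloor\ell/2\rfloor .
$$

Some $L$ therefore has $X^L_{2^L}-X^L_0\le4$. Take the corresponding $i$ and $\mathcal M$, and put

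$$
h=2^{L+1}-i-1,\qquad n'=N_{h+1}-1>n/(4H^2)-1 .
$$

By the Markov property, the conditional law of $(N_h,\dots,N_1)$ given $\mathcal F_i$ is $\mathbb P_{h,n'}$. Taking $n$ large makes $n'$ as large as we wish.

Let $m\in\mathcal M$ and $m/2<k\le m$. Put $j=h+1-k$ and $w=192\,m/(L2^L)$. An interval of length $w$ contains $-\ln(1+N)$ for at most $(1+n')w+1\le2n'w$ integers $N\in[0,n']$. By Lemma 1 and (10), some set of at most $2n'w$ positive integers contains $N_j$ with $\mathbb P_{h,n'}$-probability at least $\epsilon/2$. So (3) yields

$$
n'Q^{n'}_{j,h}\ge\frac{\epsilon^2}{8w}=\frac{\epsilon^2L2^L}{1536\,m}.
$$

Each $m$ supplies at least $m/2$ indices $j$, and different values of $m$ supply different indices. By (2) and (9),

$$
K\,2^{L+1}\ge Kh\ge\sum_jn'Q^{n'}_{j,h}\ge\frac L{30}\cdot\frac{\epsilon^2L2^L}{3072}.
$$

Since $L\ge\ell/2$, letting $K$ decrease to $\rho_H$ completes the proof. ∎

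### 3.3 Procedure for general dynamic programs

In [2], the single-state model serves as a heuristic proxy for larger problems. For rules of the form (4), it is in fact the worst case of synchronous policy evaluation.

Fix a policy in a finite-state, finite-horizon problem, with values $V_h(S)$ and $V_0=0$. In iteration $n$, for every $h$ and $S$, sample a reward $\hat c$ and a successor $S'$, and set

$$
\bar V^n_h(S)=(1-\alpha^n_h)\bar V^{n-1}_h(S)+\alpha^n_h\big(\hat c+\gamma\bar V^{n-1}_{h-1}(S')\big),\qquad \bar V^n_0=0 .
$$

The samples for different pairs $(h,n)$ are independent. The one-period noise $\zeta^n_h(S)=\hat c+\gamma V_{h-1}(S')-V_h(S)$ has mean zero, and we assume that its variance is at most $\sigma^2$.

**Proposition 3.** *Under (4), for any initial estimates, any $S$ and any $n\ge h$, the estimate $\bar V^n_h(S)$ is unbiased. Its mean squared error is at most the single-state error $\mathcal E^n_h$.*

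*Proof.* Let the walk of Section 2.1 carry a state, initially $S$. When it moves from $(j,m)$ to period $j-1$, replace its state by the successor sampled for that state in period $j$ and iteration $m$. Let $w_{j,m}(S'')$ be the probability, given the samples, that $N_j=m$ and that the state in period $j$ is $S''$. Then $\sum_{S''}w_{j,m}(S'')=\mathbb P_{h,n}(N_j=m)$.

By Proposition 2, the walk always reaches period $0$. Unrolling the recursion for the error therefore gives

$$
\bar V^n_h(S)-V_h(S)=\sum_{j,m}\gamma^{h-j}T_{j,m},\qquad T_{j,m}=\sum_{S''}w_{j,m}(S'')\,\zeta^m_j(S'').
$$

The weights $w_{j,m}$ depend only on the samples of periods above $j$. Given those samples, the variables $T_{j,1},T_{j,2},\dots$ are independent and centered. Hence all the $T_{j,m}$ are centered and orthogonal. Minkowski's inequality, applied conditionally, gives $\mathbb ET_{j,m}^2\le\sigma^2\mathbb P_{h,n}(N_j=m)^2$. The claim follows from (2). ∎

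Theorem 3 thus holds unchanged for every such problem. Since the single-state model is one of them, Theorem 4 shows that this guarantee has the best possible order.

### 3.4 Extension to discounted problems

With discounting, the horizon is replaced by $H_\gamma=\min\{H,1/(1-\gamma)\}$. For $\gamma<1$, let $p$ be the smallest power of two that is at least $1/(1-\gamma)$. We use (4), with $a_h$ given by (6) for $h\le2p$, and $a_h=a_{h-p}$ for $h>2p$. The next result is proved in the Appendix.

**Theorem 5.** *There are universal constants $\kappa',C>0$ such that, for all $H$ and $\gamma$,*

$$
\kappa'\ln^2(2H_\gamma)\le\inf_\alpha\rho_H(\alpha)\le C\ln^2(2H_\gamma).
$$

*For $\gamma<1$, the periodic ruler stepsize just described satisfies the upper bound.*

## 4 Conclusion

We have determined how accurate finite-horizon approximate value iteration can be made by the choice of stepsizes alone. Relative to Monte Carlo, optimizing each update separately costs a factor of about $H/4$, and any increasing harmonic profile costs at least order $\sqrt H$. The optimal order is $\log^2H$. It is reached by letting most periods pass information on quickly, while a sparse hierarchy of periods does the smoothing.

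These results concern growth in the horizon, and we report no experiments. The bound in Theorem 3 falls below the loss of OSAVI only from about $H=400$, and the constant in Theorem 4 is extremely small. Nothing here contradicts the good short-run performance reported in [2]. Our analysis also does not cover stepsizes computed from the observed rewards, or the bias caused by maximizing over actions.

## Appendix: Proofs

### A.1 Proof of Theorem 1

By rescaling, take $\sigma=1$. Define

$$
\xi^n_k=\hat c^n_k-c,\quad e^n_k=\bar v^n_k-\mathbb E\bar v^n_k,\quad R^n_k=e^n_k-\gamma e^n_{k-1},\quad b^n_k=\mathbb E\bar v^n_k-c-\gamma\mathbb E\bar v^n_{k-1},
$$

and $r^n_{kl}=\operatorname{Cov}(R^n_k,R^n_l)$. All quantities with period index $0$ are zero. From (1),

$$
R^n_k=(1-\alpha^n_k)R^{n-1}_k+\gamma\alpha^n_{k-1}R^{n-1}_{k-1}+\alpha^n_k\xi^n_k-\gamma\alpha^n_{k-1}\xi^n_{k-1}, \tag{11}
$$

$$
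b^n_k=(1-\alpha^n_k)b^{n-1}_k+\gamma\alpha^n_{k-1}b^{n-1}_{k-1}. \tag{12}
$$

We show by induction on $h$ that

$$
n\alpha^n_k\to\theta_k,\qquad\sqrt n\,b^n_k\to0,\qquad nr^n_{kl}\to\theta_k1_{\{k=l\}}\qquad(k,l\le h). \tag{13}
$$

This implies the theorem. Indeed, $\bar v^n_h-v^*_h=\sum_{k\le h}\gamma^{h-k}(R^n_k+b^n_k)$, and $\theta_h^2=\theta_h+\gamma^2\theta_{h-1}^2=\sum_{k\le h}\gamma^{2(h-k)}\theta_k$.

Assume (13) for $h-1$; for $h=1$ there is nothing to assume. Put

$$
z_n=\operatorname{Var}(e^n_h)+(b^n_h)^2,\qquad w_n=\gamma\operatorname{Cov}(e^n_h,e^n_{h-1}),\qquad y_n=\gamma^2\operatorname{Var}(e^n_{h-1}),
$$

and $Z_n=nz_n$. By the induction hypothesis, $ny_n\to y:=\gamma^2\theta_{h-1}^2$. The prediction error minimized by $\alpha^n_h$ is

$$
J_n(\alpha)=(1-\alpha)^2z_{n-1}+2\alpha(1-\alpha)w_{n-1}+\alpha^2(1+y_{n-1}).
$$

The variables $e^n_h+b^n_h$ and $\bar v^n_h-\mathbb E\hat v^n_h$ differ by $\gamma\alpha^n_{h-1}b^{n-1}_{h-1}$. Therefore

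$$
\sqrt{z_n}=\sqrt{J_n(\alpha^n_h)}+o(n^{-3/2}). \tag{14}
$$

*Step 1: bounds on $Z_n$.* Since $2w_n\le z_n+y_n$, we have $J_n(\alpha)\le(1-\alpha)z_{n-1}+\alpha y_{n-1}+\alpha^2$. Compare the minimizer with $\alpha=3/n$, and square (14) using $(s+t)^2\le(1+\frac1n)s^2+(1+n)t^2$. This gives

$$
z_n\le(1-2/n)z_{n-1}+O(n^{-2}),
$$

so $Z_n$ is bounded. In the other direction, (2) and (3) give $Z_n\ge nQ^n_{h,h}\ge\mathbb P_{h,n}(N_h\ge1)^2\ge(\alpha^1_h)^2>0$.

Now $z_n$, $w_n$ and $y_n$ are all $O(1/n)$. Minimizing the quadratic $J_n$ yields

$$
\alpha^n_h=(z_{n-1}-w_{n-1})_++O(n^{-2}),\qquad J_n(\alpha^n_h)=z_{n-1}-(\alpha^n_h)^2+O(n^{-3}). \tag{15}
$$

Together with (14), this gives

$$
Z_n=Z_{n-1}+\frac1n\Big(Z_{n-1}-(n\alpha^n_h)^2+o(1)\Big). \tag{16}
$$

Fix $M>1$ and sum (16) over $n/M<m\le n$. For large $n$, we find that $\sum_m m(\alpha^m_h)^2\ge\frac12(\alpha^1_h)^2\ln M-\sup_mZ_m$. Since $m\alpha^m_h$ is bounded, we can choose $M$ so that

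$$
\sum_{n/M<m\le n}\alpha^m_h\ge1\qquad\text{for all large }n. \tag{17}
$$

*Step 2: the residuals decorrelate.* We show by induction on $k<h$ that $g_n=n|r^n_{hk}|$ tends to zero. All covariances involved are $O(1/n)$, so (11) gives

$$
r^n_{hk}=(1-\alpha^n_h-\alpha^n_k)r^{n-1}_{hk}+\gamma\alpha^n_{k-1}r^{n-1}_{h,k-1}+\gamma\alpha^n_{h-1}\big(r^{n-1}_{h-1,k}-\alpha^n_{h-1}1_{\{k=h-1\}}\big)+O(n^{-3}).
$$

The second term is $o(n^{-2})$ by the induction on $k$. The third is $o(n^{-2})$ by (13) for $h-1$. Since $n\alpha^n_k\to\theta_k\ge1$ and $g_n$ is bounded, we obtain $g_n\le(1-\alpha^n_h)g_{n-1}+o(1/n)$. By (17), $g_n\le e^{-1}g_{\lfloor n/M\rfloor}+o(1)$. Hence $g_n\to0$.

*Step 3: the limit.* Since $w_n=y_n+\gamma\operatorname{Cov}(R^n_h,e^n_{h-1})$, Step 2 gives $nw_n\to y$. By (15) and (16),

$$
Z_n=Z_{n-1}+\frac{F(Z_{n-1})+o(1)}n,\qquad F(Z)=Z-(Z-y)_+^2 .
$$

The continuous function $F$ is positive on $(0,\theta_h^2)$ and negative on $(\theta_h^2,\infty)$. The sequence $Z_n$ stays in a compact subset of $(0,\infty)$. Outside any neighborhood of $\theta_h^2$, it therefore eventually moves toward $\theta_h^2$ by at least a constant times $1/n$. Its steps tend to zero and $\sum1/n=\infty$, so $Z_n\to\theta_h^2$. By (15), $n\alpha^n_h\to\theta_h^2-y=\theta_h$.

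Because $\theta_h\ge1$, (12) gives, for large $n$,

$$
\sqrt n\,|b^n_h|\le\Big(1-\frac1{3n}\Big)\sqrt{n-1}\,|b^{n-1}_h|+o(1/n).
$$

Thus $\sqrt n\,b^n_h\to0$. Finally, $nr^n_{hh}=n\big(\operatorname{Var}(e^n_h)-2w_n+y_n\big)\to\theta_h^2-y=\theta_h$. This proves (13). ∎

### A.2 Proof of Theorem 2

For $0<x<1$, as $m\to\infty$,

$$
\mathbb P_{k,m}(N_k\le xm)=\prod_{xm<l\le m}(1-\alpha^l_k)\to x^{a_k}.
$$

By the Markov property, $N_j/n$ converges in law under $\mathbb P_{H,n}$ to $e^{-U_j}$, where $U_j$ is a sum of independent exponential variables with rates $a_j,\dots,a_H$. Its mean is $\mu_j=\sum_{k\ge j}1/a_k$. By monotonicity, its variance is at most $H/a_j^2$.

Let $g$ and $f$ be the densities of $U_j$ and $e^{-U_j}$. The step function $x\mapsto n\,\mathbb P_{H,n}(N_j=\lceil nx\rceil)$ on $(0,1]$ has squared $L^2$ norm $nQ^n_{j,H}$. It converges to $f$ when integrated against continuous functions. Hence

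$$
\liminf_n nQ^n_{j,H}\ge\int f^2=\mathbb E\big[g(U_j)e^{U_j}\big]\ge\exp\big(\mu_j+\mathbb E\ln g(U_j)\big)\ge\frac{a_je^{\mu_j}}{\sqrt{2\pi eH}}.
$$

The last two steps use Jensen's inequality and the fact that the normal law maximizes entropy for a given variance.

Since $1/a_j=\mu_j-\mu_{j+1}$ with $\mu_{H+1}=0$, we have $\sum_je^{-\mu_j}/a_j\le\int_0^\infty e^{-u}du=1$. The Cauchy–Schwarz inequality then gives $\sum_ja_je^{\mu_j}\ge H^2$. The result follows from (2) with $h=H$. ∎

### A.3 Proof of Lemma 1

Put $\eta=8/(L2^L)$. A dyadic interval $I=[l,r]\subseteq[0,2^L]$ of depth $d(I)\in\{0,\dots,L\}$ has length $|I|=2^{L-d(I)}$. Define its slope and its potential by

$$
s(I)=\frac{X_r-X_l}{|I|}\ge0,\qquad\phi(I)=s(I)+\eta\,d(I).
$$

The slope of an interval is the average of the slopes of its halves. Call $I$ *flat* if $\phi(J)\ge\phi(I)$ for every dyadic $J\subseteq I$. This event, denoted $A_I$, belongs to $\mathcal F_r$.

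*Step 1: flat intervals are nearly linear.* Let $I$ be flat with $|I|\ge4$. A dyadic subinterval $t$ levels below $I$ has slope at least $s(I)-t\eta$. By averaging, each half has slope within $\eta$ of $s(I)$, and each quarter has slope at most $s(I)+4\eta$. Thus

$$
\phi(J)\le\phi(I)+6\eta\qquad\text{for every half or quarter }J\text{ of }I. \tag{18}
$$

For $l<j<r$, each of $[l,j]$ and $[j,r]$ splits into dyadic intervals of distinct depths. Summing the lower bounds on their slopes, and using $\sum_{t\ge1}t2^{-t}=2$, we get $|X_j-X_l-s(I)(j-l)|\le2\eta|I|$. If $I'$ is the left half of $I$, it follows that

$$
|X_j-X_l-s(I')(j-l)|\le3\eta|I|\qquad(l\le j\le r). \tag{19}
$$

The prediction $X_l+s(I')(j-l)$ is known at the midpoint of $I$.

*Step 2: flatness is rarely a surprise.* Let $|I|\ge4$, and let $u$ be the midpoint of $I$. Call $I$ *surprising* if it is flat but $\mathbb P(A_I\mid\mathcal F_i)<\epsilon$ for some $i\in[u,r]$. This event belongs to $\mathcal F_r$. Stopping at the first such $i$ shows that its conditional probability given $\mathcal F_u$ is at most $\epsilon$.

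Fix a unit interval $[i,i+1]$. At most $L$ dyadic intervals contain it in their left half. Of any two of these, the smaller ends no later than the midpoint of the larger. By successive conditioning, any $q$ specified ones are all surprising with probability at most $\epsilon^q$.

Take a union bound over the $2^L$ unit intervals and the at most $2^L$ subsets of size $\lceil L/30\rceil$. Outside an event of probability at most $4^L\epsilon^{L/30}=2^{-L}$, we obtain the following property:

$(*)$ Every unit interval lies in the left half of fewer than $L/30$ surprising intervals.

*Step 3: the descent.* Fix an outcome that satisfies $(*)$ and $X_{2^L}-X_0\le4$. Let $J_1=[0,2^L]$, so that $\phi(J_1)\le\eta L/2$. Given $J_t$, let $I_t$ minimize $\phi$ among the dyadic subintervals of $J_t$, including $J_t$ itself. Then $I_t$ is flat. If $|I_t|\le2$, stop. Otherwise, let $J_{t+1}$ be the left half of $I_t$ if $I_t$ is surprising, and the third quarter of $I_t$ if it is not.

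Suppose that the descent stops at $I_{q+1}$, which has depth at least $L-1$. Slopes are nonnegative, so (18) gives

$$
\eta(L-1)\le\phi(I_{q+1})\le\eta L/2+6\eta q .
$$

Hence $q\ge(L-2)/12\ge L/15$.

Choose $[i,i+1]\subseteq I_{q+1}$. It lies in the left half of every surprising interval among $I_1,\dots,I_q$. By $(*)$, at least $L/30$ of these $q$ intervals are not surprising. Let $\mathcal M$ consist of the numbers $|I|/4$ for those intervals. These are distinct powers of two.

Take such an interval $I=[l,r]$ and let $m=|I|/4$. The index $i$ lies in its third quarter, so $u\le i$ and $i+m\le r$. Since $I$ is flat and not surprising, $\mathbb P(A_I\mid\mathcal F_i)\ge\epsilon$. On $A_I$, (19) confines each of $X_{i+1},\dots,X_{i+m}$ to an $\mathcal F_i$-measurable interval of length $6\eta|I|=192\,m/(L2^L)$. ∎

### A.4 Proof of Theorem 5

The case $\gamma=1$ follows from Theorems 3 and 4 and from $\rho_H\ge1$. Let $\gamma<1$.

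*Lower bound.* If $h\le1/(1-\gamma)$, then $\gamma\ge1-1/h$, and so $\gamma^{h-1}\ge1/e$. By (2), $\mathcal E^n_h$ is at least $e^{-2}$ times the undiscounted error of the same stepsizes. Since $G_h\le h$, Theorem 4 gives

$$
\rho_H\ge e^{-2}\max\{1,\kappa\ln^2\lfloor H_\gamma\rfloor\}.
$$

*Upper bound.* The same inequality on powers of $\gamma$ gives $G_h\ge e^{-2}\min\{h,p/2\}$.

For $h\le2p$, the bound of Theorem 3 still applies, because discounting only decreases (2). Here $h\le4H_\gamma$ and $G_h\ge e^{-2}h/4$, so these periods have the required loss.

Now let $2p<h\le H$, so that $p\le2H_\gamma$. Write $m=h-j+1$ and $\lambda=3+\ln(2p)$. By (7) and periodicity, any $p$ consecutive indices above $p$ contribute at most $1/2$ to $\ln\Pi_{j,h}$.

If $m\le p$, then $j>p$ and $\Pi_{j,h}\le\sqrt e$. The interval $[j,h]$ contains a multiple of $2^{\lfloor\log_2m\rfloor}$, and shifts by $p$ preserve this divisibility. Hence $\min_{j\le i\le h}a_i\le2p\lambda\,2^{-\lfloor\log_2m\rfloor}$. The bounds (5) for these $j$ sum to $O(p\lambda^2)$.

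If $m>p$, then $[j,h]$ contains a multiple of $p$ larger than $p$, at which $a_i=\lambda$. Using (8) for the indices up to $p$, we have

$$
\Pi_{j,h}\le e^{1+m/(2p)}\max\{1,(p/j)^\beta\},\qquad\gamma^{2(h-j)}\le e^{2-2m/p}.
$$

Both $\sum_me^{-m/p}$ and $\sum_{j\le p}(p/j)^\beta$ are $O(p)$. The bounds (5) for these $j$, weighted by $\gamma^{2(h-j)}$, therefore sum to $O(p\lambda)$.

By (2), $(n-h+1)\mathcal E^n_h=O(\sigma^2p\lambda^2)$ for $n\ge h$. Since $G_h\ge e^{-2}p/2$, the result follows. ∎
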